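# The cost of ω-k-section and ω-subdivision in the simplicial algorithm under random constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we explain, in an asymptotic model of their test problem, the superiority of ω-bisection that Kuno and Ishihama observed numerically and left open. The problem has $n$ variables, dense i.i.d. constraints, and a Lipschitz convex objective function with a linear part. The tolerance is small and fixed. We assume that the profit per unit at the nonzero vertices of the initial simplex is suitably bounded, and that at the barycenter of any $h$ of them it is below that of the best linear variables. Suppose that $r$ of these vertices are more profitable than those variables and the others less, by a fixed margin, and that $r/\log n\to\infty$. We prove that, with high probability, ω-k-section generates $k^{(1+o(1))r}$ simplices for every fixed $k\ge h$, whereas ω-subdivision generates $r^{\Omega(r)}$. Every simplicial algorithm with the same bounds needs $2^{\Omega(r)}$ simplices, and a new bisection rule needs only $2^{O(r)}$. When $h=2$, ω-bisection is therefore the best rule with fixed $k$ and is optimal up to a polynomial, while ω-subdivision is superpolynomially worse.

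**Key words:** Global optimization, convex maximization, branch-and-bound, simplicial algorithm, ω-subdivision, probabilistic analysis.

## 1 Introduction

The simplicial algorithm of Horst [6] maximizes a convex function by dividing a simplex into smaller ones and solving a linear program on each. Horst divided each simplex across a longest edge. The main alternative is ω-subdivision, which goes back to Tuy [15] and divides the simplex radially from the solution of the linear program. It has long been regarded as the faster rule, although its convergence was proved only in 2000, by Locatelli-Raber [12]. Kuno-Buckland [8] introduced ω-bisection, which also cuts through that solution but produces only two subsimplices; see [9] for a conical version and [7] for a later modification of ω-subdivision. Kuno-Ishihama [10] then placed both rules in a convergent family, ω-k-section, in which a simplex has at most $k$ children. On random test problems they found that $k=2$ works best, and they closed their paper by asking why. Convergence theorems cannot answer this, since they hold equally for all $k$. Tree sizes on random instances have been studied in integer programming, for example by Chvátal [1] and Dey-Dubey-Molinaro [3], and branching rules have been compared in an abstract model by Le Bodic-Nemhauser [11]. We know of no such analysis of the simplicial algorithm.

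In this paper, we answer the question for large instances with the random constraints of [10], under assumptions (A1)–(A3) below and for a small fixed tolerance. The mechanism is as follows. Some vertices of the initial simplex, say $r$ of them, make the nonlinear variables look more profitable than the linear ones. A simplex containing the origin as a vertex cannot be discarded until nearly all of them have been replaced, and a child differs from its parent in just one vertex. Once $k$ is large enough for the new vertices to be unprofitable, the tree has depth about $r$ regardless of $k$, and further children only make it wider. The main difficulty is to control the linear programs on exponentially many simplices, all of which depend on the same random matrix.

In Section 2, we specify the model and state the theorem. Section 3 establishes the required properties of the linear programs. In Section 4, we determine the cost of ω-k-section and analyze a new bisection rule. Section 5 gives lower bounds for the other rules and for arbitrary simplicial covers. We return to the test problem of [10] in Section 6 and list the limitations in Section 7.

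## 2 Random convex maximization and the simplicial algorithm

We study the problem

$$
\left|\begin{array}{ll}\text{maximize}& f(\mathbf x)+\theta\,\mathbf d\mathbf y\\ \text{subject to}& \mathbf A\mathbf x+\mathbf B\mathbf y\le \mathbf e,\quad \mathbf z=(\mathbf x,\mathbf y)\ge\mathbf 0,\end{array}\right. \tag{1}
$$

where $\theta>0$, $\mathbf A\in\mathbb R^{m\times q}$, $\mathbf B\in\mathbb R^{m\times(n-q)}$, and $\mathbf e$ is the vector of ones. The columns of $\mathbf A$ and $\mathbf B$ are written $\mathbf a_j$ and $\mathbf b_l$. For a nonnegative vector, $|\mathbf x|$ is the sum of its components and $\mathbf x(S)$ is the sum over an index set $S$. The norm $\|\cdot\|$ is Euclidean. Our first assumption concerns the random data.

**(A1)** We have $\kappa n\le m\le n$ and $n-q\ge\kappa n$ for a constant $\kappa>0$. The entries of $\mathbf A$, $\mathbf B$ and $\mathbf d$ are independent. Those of $\mathbf A$ and $\mathbf B$ have a common distribution with mean $\mu\in(0,1)$, and those of $\mathbf d$ have a common distribution. Both supports lie in $[-1,1]$ and contain $1$.

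We take the initial simplex

$$\Delta^1=\operatorname{conv}\{\mathbf 0,R\mathbf e_1,\dots,R\mathbf e_q\},\qquad R=1/\mu+n^{-1/3},$$

where $\mathbf e_j$ is the $j$th unit vector. By Lemma 3.1, it contains every feasible $\mathbf x$ with high probability. We call $R\mathbf e_j$ a *corner* and put $w_j=f(R\mathbf e_j)/R$. The function $f$ is nonrandom and may depend on $n$. We assume that there are constants $L$, $W\in(\theta,\theta/\mu)$, $\eta\in(0,\theta)$ and an integer $h\ge2$ with the following properties.

**(A2)** On $\Delta^1$, the function $f$ is convex and $L$-Lipschitz in the $\ell_1$ norm. Moreover, $f(\mathbf 0)=0$ and $w_j\le W-\eta$ for all $j$.

**(A3)** At the barycenter of any $h$ distinct corners, $f$ is at most $(\theta-\eta)R$.

The best linear variables earn about $\theta$ per unit. Accordingly, a corner and its index $j$ are called *rich* if $w_j\ge\theta+\eta$, and *poor* if $w_j\le\theta-\eta$. Let $r_-$ be the number of rich corners, and $r_+$ the number of corners that are not poor.

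**Proposition 2.1.** *For every $\mathbf x\in\Delta^1$ and every index set $S$,*

$$f(\mathbf x)\le(\theta-\eta)|\mathbf x|+(W-\theta)\Big(\mathbf x(S)+h\max_{j\notin S}x_j\Big). \tag{2}$$

*In particular, with $\tau=\eta/(h(W-\theta))$,*

$$f(\mathbf x)\le\theta|\mathbf x|+(W-\theta)\,\mathbf x(S)\quad\text{if }x_j\le\tau|\mathbf x|\text{ for all }j\notin S. \tag{3}$$

*Proof.* As long as $h$ coordinates outside $S$ are positive, subtract from each of them the smallest of the $h$ values. The process ends with a vector $\mathbf x'\ge\mathbf 0$ such that $|\mathbf x'|\le \mathbf x(S)+h\max_{j\notin S}x_j$, where an empty maximum is zero. It expresses $\mathbf x$ as a convex combination of $\mathbf 0$, of corners with total weight $|\mathbf x'|/R$, and of barycenters of $h$ corners with total weight $(|\mathbf x|-|\mathbf x'|)/R$. Convexity gives (2), and (3) follows. □

### OUTLINE OF THE ALGORITHM

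As in [10], branching takes place in the $\mathbf x$-space. The bound $\beta_\Delta$ of a simplex $\Delta=\operatorname{conv}\{\mathbf v_0,\dots,\mathbf v_q\}\subset\Delta^1$ is the value of the usual relaxation

$$
(\mathrm{PL})\left|\begin{array}{ll}\text{maximize}& \sum_j\lambda_jf(\mathbf v_j)+\theta\,\mathbf d\mathbf y\\ \text{subject to}& \mathbf A\sum_j\lambda_j\mathbf v_j+\mathbf B\mathbf y\le\mathbf e,\quad \sum_j\lambda_j=1,\quad(\boldsymbol\lambda,\mathbf y)\ge\mathbf 0,\end{array}\right.
$$

with $\beta_\Delta=-\infty$ if (PL) is infeasible. Its dual is

$$
(\mathrm{DL})\left|\begin{array}{ll}\text{minimize}&|\boldsymbol\pi|+\nu\\ \text{subject to}&\boldsymbol\pi\mathbf A\mathbf v_j+\nu\ge f(\mathbf v_j)\ \ \forall j,\quad \boldsymbol\pi\mathbf B\ge\theta\mathbf d,\quad\boldsymbol\pi\ge\mathbf 0.\end{array}\right.
$$

Note that $\nu\ge0$ whenever $\mathbf 0$ is a vertex of $\Delta$. Let $(\boldsymbol\lambda,\mathbf y)$ be the lexicographically smallest optimal solution of (PL), and put $\boldsymbol\omega=\sum_j\lambda_j\mathbf v_j$. We call $J=\{j\mid\lambda_j>0\}$, and also the corresponding set of vertices, the *support*.

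The incumbent value $\alpha$ starts at $\alpha_0$, the optimal value of (1) with $\mathbf x=\mathbf 0$, and is updated with the feasible points $(\boldsymbol\omega,\mathbf y)$. A simplex is discarded if $\beta_\Delta<\alpha+\varepsilon$. Otherwise, the rule selects an index set $K$ and a point $\mathbf u$ in the relative interior of $\operatorname{conv}\{\mathbf v_j\mid j\in K\}$. For each $j\in K$, a child is formed by replacing $\mathbf v_j$ with $\mathbf u$. The simplices may be processed in any order.

We compare four rules, breaking ties lexicographically in each.

- **ω-subdivision.** Take $K=J$ and $\mathbf u=\boldsymbol\omega$.
- **ω-k-section** [10]. For $K\subset J$ with $|K|=\min\{k,|J|\}$, let
$$\bar\lambda_j=\frac{\lambda_j}{\sum_{i\in K}\lambda_i},\qquad \mathbf u_K=\sum_{j\in K}\bar\lambda_j\mathbf v_j,\qquad\rho_K=\min_{j\in K}\|\mathbf v_j-\mathbf u_K\|.$$
Take the $K$ with the largest $\rho_K$, and $\mathbf u=\mathbf u_K$. The case $k=2$ is ω-bisection.
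- **Longest-edge bisection** [6]. Take the midpoint of a longest edge.
- **Descent bisection**, which we introduce here. Take the midpoint $\mathbf u$ of the pair $\{i,j\}\subset J$ that maximizes $\min\{\|\mathbf v_i\|^2,\|\mathbf v_j\|^2\}-\|\mathbf u\|^2$.

Let $N_\omega$, $N_k$, $N_{\rm long}$ and $N_{\rm des}$ be the respective numbers of leaves of the tree, with value $\infty$ if the algorithm does not stop. The number of relaxations solved lies between the number of leaves and twice that number.

Let $\alpha^*$ be the optimal value of (1). Let $N_*$ be the least number of $q$-simplices $\Delta\subset\Delta^1$ with $\beta_\Delta<\alpha^*+\varepsilon$ that cover all feasible $\mathbf x$. No subdivision rule can have fewer than $N_*$ leaves.

### THE MAIN RESULT

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $m$, $q$ and $f$. The two distributions and the numbers $\kappa,\theta,L,W,\eta,h,k,\varepsilon$ are held fixed. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$ or $\varepsilon$.

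**Theorem 2.2.** *Assume (A1)–(A3) and fix $k\ge2$. There are constants $\varepsilon_0,c,C>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$, the following hold w.h.p.*

1. *If $k\ge h$, then*
$$k^{\,r_--C\log n}\le N_k\le k^{\,r_++Cr_+/\log n+C}.$$
2. *$N_{\rm des}\le2^{C(r_++1)}$.*
3. *If $r_-\ge C\log n$, then $N_\omega\ge r_-^{\,cr_-}$.*
4. *If $r_-\ge C\log n$, then $N_*\ge2^{cr_-}$.*
5. *If at least $C\log n$ rich indices exceed an integer $\ell\ge0$, then $N_{\rm long}\ge2^\ell$.*

The next statement follows immediately.

**Corollary 2.3.** *Suppose in addition that $h=2$ and $r_-=r_+=r$. If $r/\log n\to\infty$, then w.h.p.*

$$N_k=N_2^{\log_2k+o(1)},\qquad N_2\le N_*^{\,C},\qquad N_\omega\ge N_2^{\,c\log r}.$$

*If $r\ge C\log n$ and $r=O(\log n)$, then w.h.p. $N_2$ is polynomially bounded in $n$, whereas $N_\omega\ge n^{c\log\log n}$.*

## 3 Linear programming relaxation under random constraints

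We use Hoeffding's inequality [5]: for independent $X_i\in[-1,1]$ and $t>0$,

$$\Pr\Big[\sum_ip_i(X_i-\mathbb EX_i)\ge t\Big]\le\exp\big(-t^2/(2\|\mathbf p\|^2)\big).$$

For a binomial variable $X$ with mean $M$, we also use

$$\Pr[X\le M/2]\le e^{-M/8},\qquad \Pr[X\le M/2-u]\le e^{-u}. \tag{4}$$

The first is Chernoff's bound, and the second follows from $\mathbb Ee^{-X}\le e^{-M/2}$. Throughout, $n$ is sufficiently large, $\xi$ is distributed as an entry of $\mathbf A$, and $\boldsymbol\xi$ is an independent random column of $m$ such entries.

**Lemma 3.1.** *There are constants $c_0,\sigma>0$ such that, for each fixed $t\in(0,1)$, the following hold w.h.p.*

*(a) Every feasible $\mathbf z=(\mathbf x,\mathbf y)$ satisfies $|\mathbf z|\le R$ and, for every set $S$ of at most $c_0\log n$ indices,*

$$\theta|\mathbf z|+(W-\theta)\,\mathbf x(S)\le\theta/\mu+Cn^{-1/5}. \tag{5}$$

*(b) If $\boldsymbol\pi\ge\mathbf 0$ and $\boldsymbol\pi\mathbf B\ge\theta\mathbf d$, then for every set $I$ of at most $c_0\log n$ rows,*

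$$\theta(1-t)\le(\mu+n^{-1/5})|\boldsymbol\pi|-\sigma\boldsymbol\pi(I). \tag{6}$$

*Proof.* By Hoeffding's inequality, every column has average at least $\mu-n^{-2/5}$ w.h.p. Averaging all constraints then gives $|\mathbf z|\le R$.

Since $W\mu/\theta<1$, the probability $\Pr[\xi\ge W\mu/\theta]$ is positive. Since $\xi$ is not constant, so is $\Pr[\xi\le\mu-\sigma]$ for some $\sigma>0$. Choose $c_0$ so that both probabilities, raised to the power $c_0\log n$, are at least $n^{-1/3}$.

Given $S$, consider the rows whose entries in the columns $S$ are all at least $W\mu/\theta$. By (4), there are at least $\sqrt n$ such rows, except with probability $\exp(-cn^{2/3})$. These rows are chosen independently of the other columns. Hence each other column has average at least $\mu-n^{-1/5}$ on them, except with probability $\exp(-n^{1/10}/2)$. There are only $\exp(O(\log^2n))$ sets $S$, so both statements hold for all $S$ w.h.p. Averaging the constraints in these rows gives

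$$(\mu-n^{-1/5})(|\mathbf z|-\mathbf x(S))+(W\mu/\theta)\,\mathbf x(S)\le1,$$

which implies (5).

For (b), exchange the roles of rows and columns. Given $I$, consider the columns $l$ with $d_l\ge1-t$ and $b_{il}\le\mu-\sigma$ for all $i\in I$. By the same estimates, w.h.p. for every $I$ there are at least $\sqrt n$ such columns, and each row outside $I$ has average at most $\mu+n^{-1/5}$ on them. Averaging $\boldsymbol\pi\mathbf b_l\ge\theta d_l$ over these columns gives (6). □

**Lemma 3.2.** *There is a constant $c_1>0$ such that, for each fixed $\varepsilon>0$, the following hold w.h.p. under every rule.*

*(a) Every subdivided simplex has $\beta_\Delta\ge\theta/\mu+\varepsilon/2$. Every simplex with $\beta_\Delta<\alpha^*+\varepsilon$, and hence every discarded one, has $\beta_\Delta<\theta/\mu+2\varepsilon$.*

*(b) The support of every subdivided simplex contains at least $c_1\log n$ nonzero vertices $\mathbf v$ whose normalizations $\mathbf v/|\mathbf v|$ are at mutual distance at least $\tau/2$.*

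*Proof.* Duality and (6), with $I=\emptyset$ and $t$ small, give $\alpha_0\ge\theta/\mu-\varepsilon/2$. For a feasible $(\mathbf x,\mathbf y)$, apply (3) and (5) to $S=\{j\mid x_j>\tau|\mathbf x|\}$, which has at most $1/\tau$ elements. We obtain $\alpha^*\le\theta/\mu+Cn^{-1/5}$. Since $\alpha_0\le\alpha\le\alpha^*$, this proves (a).

Let $\Delta$ be subdivided and $|S|\le c_0\log n$. Then some support vertex $\mathbf v$ has $v_j>\tau|\mathbf v|$ for some $j\notin S$. Otherwise, applying (3) to each support vertex and then (5) to $(\boldsymbol\omega,\mathbf y)$ would give $\beta_\Delta\le\theta/\mu+Cn^{-1/5}$, contrary to (a).

Select such vertices one after another. At each step, let $S$ consist of all $j$ for which a previously selected vertex has $v_j>\tau|\mathbf v|/2$. Each selection adds at most $2/\tau$ indices to $S$, and the new normalized vertex differs from all earlier ones by more than $\tau/2$ in some coordinate. Thus (b) holds with $c_1=\tau c_0/2$. □

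### RICH CORNERS KEEP THE BOUND HIGH

**Lemma 3.3.** *There are constants $\varepsilon_1,C_1>0$ such that w.h.p. every simplex whose vertices include $\mathbf 0$ and at least $C_1\log n$ rich corners has $\beta_\Delta>\theta/\mu+\varepsilon_1$.*

*Proof.* Put $\Lambda=\theta/\mu+1$, $\eta'=\eta/(4\Lambda)$, $C_1=5/\eta'^2$ and $s=\lceil C_1\log n\rceil$. W.h.p., every submatrix of $\mathbf A$ with $s$ columns and at most $s$ rows satisfies

$$\sum(a_{ij}-\mu)\le\eta's^2, \tag{7}$$

because the failure probability is at most $(n+1)^{2s}\exp(-\eta'^2s^2/2)$.

Suppose that such a simplex has $\beta_\Delta\le\theta/\mu+\varepsilon_1$, where $\varepsilon_1<1$. Let $(\boldsymbol\pi,\nu)$ solve (DL). Since $\nu\ge0$ and $1/R\le\mu$, we have $|\boldsymbol\pi|\le\Lambda$ and $\mu|\boldsymbol\pi|+\nu/R\le\theta+\varepsilon_1$. Each rich corner of $\Delta$ satisfies $\boldsymbol\pi\mathbf a_j+\nu/R\ge\theta+\eta$. Therefore, if $\mathbf g$ is the average of $\mathbf a_j-\mu\mathbf e$ over $s$ of these corners,

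$$\boldsymbol\pi\mathbf g\ge\eta-\varepsilon_1. \tag{8}$$

Let $I$ consist of the $\lfloor c_0\log n\rfloor$ rows with the largest $\pi_i$. By (6) with $t=\varepsilon_1$, we have $\boldsymbol\pi(I)\le C\varepsilon_1$, where $C$ does not depend on $\varepsilon_1$. For sufficiently small $\varepsilon_1$, it follows that $\pi_i\le\Lambda/s$ for all $i\notin I$. The restriction of $(s/\Lambda)\boldsymbol\pi$ to these rows then has entries in $[0,1]$ and sum at most $s$. It is thus a convex combination of indicator vectors of sets of at most $s$ rows. By (7),

$$\boldsymbol\pi\mathbf g\le2\boldsymbol\pi(I)+\Lambda\eta'\le2C\varepsilon_1+\eta/4.$$

This contradicts (8) when $\varepsilon_1$ is small. □

From now on, we fix

$$\varepsilon_0=\tfrac12\min\{\varepsilon_1,\ \eta/(2\mu)\}$$

and assume $\varepsilon\le\varepsilon_0$. By Lemma 3.2(a), the simplices in Lemma 3.3 are never discarded.

### POOR CORNERS RARELY ENTER THE SUPPORT

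The next lemma is a form of the margin bound of Schapire-Freund-Bartlett-Lee [13], and we follow their sampling argument.

**Lemma 3.4.** *Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_s$ be independent copies of $\boldsymbol\xi$, where $s\le n$, and let $0<t\le1$. With probability at least $1-n^{-2}$, every probability vector $\mathbf p$ and every real $u$ satisfy*

$$\#\{j\mid\mathbf p\boldsymbol\xi_j\le u+t\}\ge\frac s2\Pr[\mathbf p\boldsymbol\xi\le u]-Ct^{-2}\log^2n,$$

*where $C$ is an absolute constant.*

*Proof.* We may assume $|u|\le1$. Let $M=\lceil72t^{-2}\log n\rceil$. Consider all pairs $(\tilde{\mathbf p},\tilde u)$ in which $\tilde{\mathbf p}$ is an average of $M$ unit vectors and $\tilde u\in[-1,2]$ is a multiple of $t/3$. There are at most $10n^M/t$ such pairs. By (4), with probability at least $1-n^{-2}$, they all satisfy

$$\#\{j\mid\tilde{\mathbf p}\boldsymbol\xi_j\le\tilde u\}\ge\frac s2\Pr[\tilde{\mathbf p}\boldsymbol\xi\le\tilde u]-Ct^{-2}\log^2n. \tag{9}$$

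Given $\mathbf p$, form $\tilde{\mathbf p}$ by drawing $M$ rows independently according to $\mathbf p$. For any fixed $\mathbf g\in[-1,1]^m$, the probability that $|\tilde{\mathbf p}\mathbf g-\mathbf p\mathbf g|>t/3$ is at most $n^{-3}$. A union bound and Markov's inequality give a $\tilde{\mathbf p}$ for which this error is at most $t/3$ on all the $\boldsymbol\xi_j$, and exceeds $t/3$ on $\boldsymbol\xi$ with probability at most $1/n$. Apply (9) with $\tilde u\in[u+t/3,u+2t/3]$. □

Let

$$\Lambda'=2W/\mu,\qquad \Pi=\{\boldsymbol\pi\ge\mathbf 0\mid|\boldsymbol\pi|\le\Lambda',\ \boldsymbol\pi\mathbf B\ge\theta\mathbf d\}.$$

This set depends only on $\mathbf B$ and $\mathbf d$.

**Lemma 3.5.** *There is a constant $\gamma>0$ such that w.h.p. every $\boldsymbol\pi\in\Pi$ satisfies*

$$\Pr[\boldsymbol\pi\boldsymbol\xi\le\theta-\eta]\le n^{-1-\gamma}.$$

*Proof.* W.h.p., at least $cn$ indices $l$ satisfy $\theta d_l>\theta-\eta/4$, and they are chosen independently of $\mathbf B$. If $\boldsymbol\pi\in\Pi$, then $\boldsymbol\pi\mathbf b_l>\theta-\eta/4$ for all of them; in particular, $\boldsymbol\pi\neq\mathbf 0$. Apply Lemma 3.4 to these columns with $t=\eta/(4\Lambda')$, $\mathbf p=\boldsymbol\pi/|\boldsymbol\pi|$ and $u=(\theta-\eta/2)/|\boldsymbol\pi|$. The count on the left is zero, and so

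$$\Pr[\boldsymbol\pi\boldsymbol\xi\le\theta-\eta/2]\le Cn^{-1}\log^2n. \tag{10}$$

It remains to improve the exponent. The set $H=\{i\mid\pi_i>\eta/32\}$ has bounded size. Divide the other rows into $M=\lceil32\Lambda'/\eta\rceil+1$ groups, possibly empty, each of $\boldsymbol\pi$-weight at most $\eta/16$. Let $X=\sum_{i\notin H}\pi_i\xi_i$, and let $X_s$ be the same sum with the $s$th group omitted. Put $u'=\theta-\eta-\xi_{\min}\boldsymbol\pi(H)$, where $\xi_{\min}$ is the least point of the support of $\xi$.

The event $\boldsymbol\pi\boldsymbol\xi\le\theta-\eta$ implies all the events $E_s=\{X_s\le u'+\eta/16\}$, and each $E_s$ implies $X\le u'+\eta/8$. Finner's inequality [4] states that $\Pr[\bigcap_sE_s]^{M-1}\le\prod_s\Pr[E_s]$ whenever the $M$ groups of variables are independent and $E_s$ does not depend on the $s$th group. Hence

$$\Pr[\boldsymbol\pi\boldsymbol\xi\le\theta-\eta]\le\Pr[X\le u'+\eta/8]^{M/(M-1)}.$$

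With probability at least $c$, independently of $X$, we have $\xi_i\le\xi_{\min}+\eta/(4\Lambda')$ for all $i\in H$. Together with $X\le u'+\eta/8$, this implies the event in (10). Therefore $\Pr[X\le u'+\eta/8]\le Cn^{-1}\log^2n$, and we may take $\gamma=1/M$. □

In the following proof, columns are added to a linear program only when they are needed, in the spirit of Clarkson's algorithm [2].

**Lemma 3.6.** *Consider ω-k-section or descent bisection. There is a constant $C_2$ such that the following holds w.h.p. for every $\ell\ge1$ and every path $\Delta^1\supset\dots\supset\Delta^\ell$ of the tree on which $\mathbf 0$ remains a vertex. At most $C_2(1+\ell/\log n)$ distinct poor corners occur in the supports of $\Delta^1,\dots,\Delta^\ell$.*

*Proof.* Condition on $\mathbf B$, $\mathbf d$ and the columns of $\mathbf A$ that are not poor, and assume the conclusion of Lemma 3.5. If discarding is ignored, a path is specified by one of at most $k^\ell$ sequences of child numbers. Fix such a sequence, and initially regard all poor columns as *hidden*.

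At the current simplex, solve (PL) with the hidden corners omitted, and choose an optimal dual solution $(\boldsymbol\pi,\nu)$ by a fixed rule. When Lemma 3.1(a) holds, the optimal value is at most $WR$, and $\nu\ge0$ gives $\boldsymbol\pi\in\Pi$. Now *test* whether some hidden column satisfies

$$\boldsymbol\pi\mathbf a_j\le\theta-\eta. \tag{11}$$

If so, call the test a *hit*, reveal the first such column, and repeat at the same simplex.

If not, the dual constraint of every hidden corner holds strictly. The full and the restricted problems then have the same optimal solutions, and hence the same lexicographically smallest one. We pass to the prescribed child. Its new vertex is a combination of support vertices, so by induction it has zero coordinates at all hidden indices. Thus the restricted problems never involve hidden columns, and every poor corner occurring in a support has been revealed by a hit.

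If there are $T$ hits, the first $T$ occur among the first $\ell+T$ tests. Their positions and column indices can be specified in at most $2^{\ell+T}n^T$ ways. Fix one specification, and run the process by following it, without inspecting hidden columns. The vector $\boldsymbol\pi$ at a specified hit then depends only on the conditioned data and the columns revealed earlier. By Lemma 3.5, the conditional probability that $\boldsymbol\pi\in\Pi$ and that the specified column satisfies (11) is at most $n^{-1-\gamma}$.

Consequently, the probability that Lemma 3.1(a) holds and some path with $\ell$ simplices has $T$ hits is at most

$$k^\ell\,2^{\ell+T}n^T\,n^{-(1+\gamma)T}\le(2k)^\ell n^{-\gamma T/2}.$$

Take $C_2=2\log(4k)/\gamma$ and $T=\lceil C_2(1+\ell/\log n)\rceil$. The bound is then at most $2^{-\ell}/n$, and we sum over $\ell$. □

## 4 The cost of ω-k-section and descent bisection

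In this section, we assume that the conclusions of Section 3 hold.

**Lemma 4.1.** *If $k\ge h$, every subdivision made by ω-k-section uses a set $K$ consisting of exactly $k$ corners.*

*Proof.* Fix $t>0$ with $t\le1/(4k)$ and $kt(W-\theta)\le\eta$. We show at the same time, by induction along a path, that every vertex other than $\mathbf 0$ and the corners satisfies

$$|\mathbf v|=R,\qquad f(\mathbf v)\le\theta R,\qquad\|\mathbf v\|^2\le5R^2/8. \tag{12}$$

Let $\Delta$ be a subdivided simplex with this property. We first claim that its support contains $k$ corners whose weights differ by a factor of at most $1+t^2$. Suppose not. List the weights of its corners as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$, followed by zeros. Then $\lambda_{(i+k-1)}\le\lambda_{(i)}/(1+t^2)$ for every $i$. Hence there is an index set $S$, of size bounded independently of $n$, such that the corners outside $S$ have total weight at most $\varepsilon/(4R(W-\theta))$. By (12) and (5), with $\mathbf z=(\boldsymbol\omega,\mathbf y)$,

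$$\beta_\Delta\le\theta|\mathbf z|+(W-\theta)\,\boldsymbol\omega(S)+\varepsilon/4\le\theta/\mu+\varepsilon/4+Cn^{-1/5}.$$

This contradicts Lemma 3.2(a) and proves the claim.

For these $k$ corners, we have $\bar\lambda_j\le(1+t^2)/k$. The squared distance from each of them to their weighted mean is

$$R^2\Big(1-2\bar\lambda_j+\sum_i\bar\lambda_i^2\Big)\ge R^2(1-1/k-t^2).$$

The set $K$ selected by the rule therefore has $k$ elements and $\rho_K^2\ge R^2(1-1/k-t^2)$. On the other hand, since all vertices are nonnegative vectors,

$$\rho_K^2\le\sum_{j\in K}\bar\lambda_j\|\mathbf v_j\|^2-\|\mathbf u_K\|^2\le\sum_{j\in K}\bar\lambda_j(1-\bar\lambda_j)\|\mathbf v_j\|^2 .$$

Combining the two bounds yields

$$\sum_{j\in K}\Big(\bar\lambda_j-\frac1k\Big)^2+\sum_{j\in K}\bar\lambda_j(1-\bar\lambda_j)\Big(1-\frac{\|\mathbf v_j\|^2}{R^2}\Big)\le t^2.$$

All terms are nonnegative. Hence $|\bar\lambda_j-1/k|\le t$, and so $3/(4k)\le\bar\lambda_j\le5/8$. By (12), a vertex that is not a corner would contribute at least $27/(256k)>t^2$ to the second sum. Thus $K$ consists of corners.

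It follows that $|\mathbf u_K|=R$ and $\|\mathbf u_K\|^2\le5R^2/8$. The barycenter of $K$ is an average of barycenters of $h$ corners, because $k\ge h$. Moreover, $\mathbf u_K$ is a convex combination of this barycenter, with weight $1-kt$, and of corners. Therefore

$$f(\mathbf u_K)\le\big(\theta-\eta+kt(W-\theta)\big)R\le\theta R,$$

which completes the induction. □

*Proof of Theorem 2.2, part 1.* By Lemma 4.1, each subdivided simplex has $k$ children. Each child retains $\mathbf 0$ and loses one corner, which belongs to the parent's support. By Lemma 3.3, no simplex at depth at most $r_--C_1\log n$ is discarded. This gives the lower bound.

A path with $\ell$ subdivisions loses $\ell$ distinct corners. By Lemma 3.6,

$$\ell\le r_++C_2(1+\ell/\log n).$$

Hence $\ell\le r_++Cr_+/\log n+C$, which gives the upper bound. □

Descent bisection requires no relation between $h$ and the number of children.

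*Proof of Theorem 2.2, part 2.* Suppose that $\mathbf 0$ is a vertex of a subdivided simplex and that all other vertices satisfy $|\mathbf v|=R$, as is the case for $\Delta^1$. By Lemma 3.2(b), the support contains at least $c_1\log n$ vertices at mutual distance at least $\tau R/2$. Two of them, $\mathbf v$ and $\mathbf v'$, have squared norms differing by $O(1/\log n)$. Hence

$$\min\{\|\mathbf v\|^2,\|\mathbf v'\|^2\}-\Big\|\frac{\mathbf v+\mathbf v'}2\Big\|^2=\frac{\|\mathbf v-\mathbf v'\|^2}4-\frac{\big|\|\mathbf v\|^2-\|\mathbf v'\|^2\big|}2\ge\frac{\tau^2R^2}{20}.$$

The selected pair does at least as well. It cannot contain $\mathbf 0$, so both children inherit our supposition. In both children, the squared norm of the replaced vertex decreases by at least $\tau^2R^2/20$.

Along a path, the vertex in position $j$ is therefore replaced at most $20/\tau^2$ times. Its first replacement requires the corner $R\mathbf e_j$ to be in the support. By Lemma 3.6, a path with $\ell$ subdivisions satisfies

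$$\ell\le20\tau^{-2}\big(r_++C_2(1+\ell/\log n)\big).$$

Thus $\ell\le C(r_++1)$. □

## 5 Lower bounds for other subdivisions

Throughout this section, we write $r=r_-$.

### ω-SUBDIVISION

*Proof of Theorem 2.2, part 3.* We may assume that the tree is finite. By Lemma 3.2(b), a subdivided simplex with vertex $\mathbf 0$ has at least $c_1\log n$ children that retain $\mathbf 0$. Each child loses at most one rich corner. Lemma 3.3 therefore gives

$$N_\omega\ge(c_1\log n)^{r-C_1\log n}.$$

This proves the assertion for $2C_1\log n\le r\le\log^9n$.

Now let $r>\log^9n$, and put $s=\lfloor\sqrt r\rfloor$ and $t=r^{-1/8}$. Sort the rich corners by decreasing $w_j$ and form $s$ consecutive blocks of size $s$. In at least half of the blocks, the values $w_j$ differ by at most $2W/s$. Keep only these blocks, in the same order. Let $w_i^-$ and $w_i^+$ be the least and greatest values in block $i$.

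*Step 1: a block that is largely intact keeps the bound high.* For a probability vector $\mathbf p$, let $X=\mathbf p\boldsymbol\xi-\mu$. Expanding the fourth moment gives $\mathbb EX^4\le C(\mathbb EX^2)^2$. The inequalities of Hölder and Cauchy-Schwarz then give

$$\mathbb EX^2/C\le(\mathbb E|X|)^2\le4\,\mathbb EX^2\,\Pr[X\le0].$$

Thus $\Pr[X\le0]\ge4\delta$ for a constant $\delta>0$. Since $t^{-2}\log^2n=o(s)$, Lemma 3.4 shows that w.h.p., for every block and every $\boldsymbol\pi\ge\mathbf 0$, at least $\delta s$ indices of the block satisfy $\boldsymbol\pi\mathbf a_j\le(\mu+t)|\boldsymbol\pi|$.

Call a block *intact* in $\Delta$ if fewer than $\delta s$ of its corners have been replaced. Suppose that $\mathbf 0$ is a vertex of $\Delta$ and block $i$ is intact. For an optimal $(\boldsymbol\pi,\nu)$, some remaining corner of the block satisfies

$$w_i^-\le\boldsymbol\pi\mathbf a_j+\nu/R\le(\mu+t)\beta_\Delta. \tag{13}$$

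In particular, $\beta_\Delta\ge\theta/\mu+\eta/(2\mu)$, and $\Delta$ is subdivided.

*Step 2: simplices with a large support.* Let $i$ be the first intact block of such a simplex. Call $\Delta$ *regular* if every support vertex satisfies $f(\mathbf v)\le w_i^+|\mathbf v|$. In that case $\beta_\Delta\le w_i^+|\mathbf z|$ for $\mathbf z=(\boldsymbol\omega,\mathbf y)$, and (13) gives $|\mathbf z|\ge1/\mu-Ct$. Applying (5) to singletons, and using $t\ge n^{-1/8}$, we obtain $\|\boldsymbol\omega\|_\infty\le Ct$. Thus $\lambda_j\|\mathbf v_j\|_\infty\le Ct$ for all $j$. By (2) with $S=\emptyset$,

$$\theta/\mu+\eta/(2\mu)\le\beta_\Delta\le\theta R+C|J|t.$$

Hence a regular simplex has at least $cr^{1/8}$ children that retain $\mathbf 0$.

*Step 3: a large subtree.* Starting from $\Delta^1$, select descendants as follows.

- At a regular simplex, select all children that retain $\mathbf 0$.
- At any other simplex with an intact block, select one child that replaces a support vertex with $f(\mathbf v)>w_i^+|\mathbf v|$.
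- Stop when no block is intact.

A step of the second kind replaces neither $\mathbf 0$ nor a corner of an intact block. Consequently, every maximal selected path contains at least $(s/2)\delta s\ge cr$ regular simplices. A uniformly random descent through the selected subtree reaches any given end with probability at most $(cr^{1/8})^{-cr}$. The subtree therefore has at least $(cr^{1/8})^{cr}$ ends, and the assertion follows. □

### ARBITRARY SIMPLICIAL COVERS

We combine volumes with Hadamard's inequality, as in the classical lower bound for triangulations of the cube (see [14]).

*Proof of Theorem 2.2, part 4.* Let $F$ be the $r$-dimensional face of $\Delta^1$ spanned by $\mathbf 0$ and the rich corners. Let $G$ be the set of $\mathbf x\in F$ with $\mathbf A\mathbf x\le\mathbf e$. Volumes are $r$-dimensional and normalized so that $\operatorname{vol}F=1$. We first show that, for a constant $c_2>0$,

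$$\operatorname{vol}(\Delta\cap G)\le e^{-c_2r}\quad\text{whenever }\beta_\Delta<\theta/\mu+2\varepsilon. \tag{14}$$

The set $\Delta\cap F$ is a face of $\Delta$, and we may assume that it has dimension $r$. Put $\delta=\eta/(8L)$ and $\delta'=\eta/(4(\theta+\eta+L))$. Call a vertex $\mathbf v$ of this face *low* if $\|\mathbf v\|_\infty\le(1-\delta)R$, and let $b$ be the number of low vertices.

Any other vertex is within $\ell_1$ distance $2\delta R$ of a rich corner, and so has $f(\mathbf v)\ge(\theta+3\eta/4)R$. A low vertex has $f(\mathbf v)\ge-LR$. If a point of $\Delta\cap G$ had barycentric weight at most $\delta'$ on the low vertices, then taking $\mathbf y=\mathbf 0$ in (PL) would give

$$\beta_\Delta\ge(\theta+\eta/2)R\ge\theta/\mu+2\varepsilon.$$

Thus every point of $\Delta\cap G$ has weight greater than $\delta'$ on the low vertices. We distinguish two cases.

Suppose $b\le\delta'r/2$. For a uniform point of $\Delta\cap F$, that weight is distributed as the $b$th smallest of $r$ independent uniform numbers in $[0,1]$, or is zero if $b=0$. By (4), it exceeds $\delta'$ with probability at most $e^{-\delta'r/8}$.

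Suppose $b>\delta'r/2$. Every vertex has $\|\mathbf v\|\le R$, and every low vertex has $\|\mathbf v\|^2\le(1-\delta)R^2$. Expand the determinant for the volume along its row of ones and apply Hadamard's inequality to each minor. This gives

$$\operatorname{vol}(\Delta\cap F)\le(r+1)(1-\delta)^{(b-1)/2}.$$

In both cases, (14) follows.

It remains to show that $G$ is much larger. Put $t=e^{-c_2/2}$. A uniform point $\mathbf x$ of $tF$ has $\mathbb E\|\mathbf x\|^2\le2R^2/r$. Hence $\|\mathbf x\|^2\le8R^2/r$ on at least three quarters of $tF$. For such a point, $\mu|\mathbf x|\le1-(1-t)/2$, and Hoeffding's inequality gives

$$\Pr[\mathbf A\mathbf x\not\le\mathbf e]\le n\exp\big(-(1-t)^2r/(64R^2)\big)\le1/n,$$

provided that $r\ge C\log n$. By Fubini's theorem and Markov's inequality, $\operatorname{vol}G\ge t^r/2$ w.h.p. Together with (14) and Lemma 3.2(a), this yields $N_*\ge e^{c_2r/2}/2$. □

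### LONGEST-EDGE BISECTION

*Proof of Theorem 2.2, part 5.* Two points of $\Delta^1$ are at distance at most $\sqrt2R$, with equality only for distinct corners. As long as two corners remain, the rule therefore bisects the edge between the two with the smallest indices. A simplex at depth $i<\ell$ retains $\mathbf 0$ and all corners with index greater than $i+1$. By Lemma 3.3, none of these simplices is discarded. □

## 6 Application to the test problem

The test problem in [10] has the form (1) with

$$f(\mathbf x)=\tfrac12\mathbf x^{\mathsf T}\mathbf Q\mathbf x+\mathbf c\mathbf x$$

and one further constraint, $|\mathbf z|\le n$, which is redundant w.h.p. by Lemma 3.1. We read the description there as follows. Each entry of $\mathbf A,\mathbf B,\mathbf c,\mathbf d$ is zero with probability $0.2$, uniform on $[-0.5,0]$ with probability $0.1$, and uniform on $[0,1]$ otherwise. Then $\mu=0.325$.

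The matrix $\mathbf Q$ in [10] is symmetric and tridiagonal, with random entries in $[0,1]$. Such a matrix need not be positive semidefinite, so we take those entries to be uniform and add $2$ to the diagonal. The initial simplex used in the experiments is not specified in [10]; we use $\Delta^1$. Let $q$ be proportional to $n$.

We have $w_j=c_j+RQ_{jj}/2\le1+3R/2<5.62$. At the barycenter of $h$ corners, $f/R$ is at most $1+5R/(2h)$. For $h=2$, it is at most $1+R<4.08$. Hence, with $W=5.62$ and small $\eta$, assumptions (A2) and (A3) hold for some $h$ whenever $1.83<\theta<5.61$. They hold with $h=2$ if also $\theta\ge4.08$. Let

$$p(\theta)=\Pr[c_j+Q_{jj}/(2\mu)>\theta],$$

which is positive in this range.

**Corollary 6.1.** *Consider this family with $1.83<\theta<5.61$, and fix $k\ge2$ and $\delta>0$. For every sufficiently small fixed $\varepsilon>0$, w.h.p.*

$$2^{cq}\le N_*\le N_{\rm des}\le2^{Cq},\qquad N_{\rm long}\ge2^{(1-\delta)q},\qquad N_\omega\ge q^{cq}.$$

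*If $\theta\ge4.08$, then also*

$$k^{(p(\theta)-\delta)q}\le N_k\le k^{(p(\theta)+\delta)q}.$$

*Proof.* The $w_j$ are i.i.d., and their limiting distribution is continuous. For small $\eta$, both $r_-/q$ and $r_+/q$ are therefore within $\delta/2$ of $p(\theta)$ w.h.p. Likewise, the last $\delta q/2$ indices include a number of rich ones proportional to $q$. Condition on $f$ and apply Theorem 2.2. □

Most experiments in [10] use $\theta=5$, for which $p(\theta)\approx0.086$. For small $\varepsilon$, the values of $(\log_2N_k)/q$ are then approximately $0.086$, $0.137$ and $0.172$ for $k=2,3,4$. The corresponding value is at least about $1$ for longest-edge bisection, and it tends to infinity for ω-subdivision. For $\theta\ge5.62$, we have $\beta_{\Delta^1}\le\theta R$, and every rule stops at the root w.h.p.

## 7 Concluding remark

Under (A1)–(A3), we have shown that ω-k-section with $k\ge h$ pays a factor of $k$ for nearly every rich corner, and essentially nothing for the poor ones. When $h=2$, this accounts for the advantage of ω-bisection over larger $k$ and over ω-subdivision. It also accounts for its advantage over longest-edge bisection, which spends its subdivisions on poor corners as well.

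The result has three limitations. First, it is asymptotic, and we do not claim that the constants apply at the problem sizes or the tolerance used in [10]. Second, in this model $\mathbf x=\mathbf 0$ is already $\varepsilon$-optimal w.h.p., so the counts measure the work of proving optimality. Third, we have no upper bound for ω-k-section when $k<h$. Descent bisection shows that two children per simplex still suffice for $2^{O(r_++1)}$ leaves in that case. Whether the original ω-bisection rule achieves this for $h>2$ remains open.
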